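# The Standard Chase Within Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuple-generating dependencies (tgds) with a terminating chase can express far more than Datalog, but the known general constructions need a chase of at least exponential length. We ask what remains when every Datalog-first standard chase must have polynomial length, and give two unconditional answers. First, such a chase escapes the usual pebble games. One fixed tgd set creates at most cubically many nulls on every database over its input schema, and expresses a query that is not definable in fixed-point logic with counting. Second, for constraint satisfaction problems with a finite template, a polynomial chase adds nothing to Datalog. If Datalog cannot express unsatisfiability, then every tgd set that does has Datalog-first chase sequences of length $N^{\Omega(\log N/\log\log N)}$ on databases of size at most $N$. This covers linear equations over prime fields, and it remains true with inequality and negation on the input. The bound applies to every chase that proceeds in rounds, whatever the order within a round. It does not concern arbitrary orders or smallest universal models. Its proof gives a form of lineage to the nulls of the standard chase.

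## 1 Introduction

The *chase* extends a database until it satisfies a set of *tuple-generating dependencies* (tgds), inventing nulls where witnesses are missing. It is the basic algorithm of data exchange and of query answering under ontologies [13]. A fixed tgd set with a fixed query can thus be read as a program, and the length of the chase as its running time.

Much is known about these programs when time is of no concern. If the semi-oblivious chase terminates on all databases, then Datalog could have expressed the same query [20, 21, 25]. With the standard chase, every decidable homomorphism-closed query is expressible [8]. Hanisch and Krötzsch [18] made much of this power accessible through a decidable criterion. Their *saturating* tgds generalise a simulation of finite sets [10], terminate when Datalog rules are applied first, and reach every level of the exponential hierarchy. These constructions enumerate sets or sequences, and the resulting bounds start at one exponential.

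When is this cost necessary? Krötzsch, Marx, and Rudolph [20] showed that a Datalog-first chase of polynomial length can express a query beyond Datalog, building on an example from least fixed-point logic [12]. To our knowledge, published work leaves two very different possibilities open. The polynomial chase might be a modest extension of Datalog, limited by the same pebble games. Or it might solve the standard tractable problems that Datalog misses, above all linear equations over finite fields [2, 15]. We rule out both.

The main obstacle to a lower bound is that the standard chase makes choices. Applying one match can satisfy another, so the symmetries of a database need not act on its chase. Lower bounds for choiceless computation [7, 23], including the recent one for linear systems [22], concern models in which they do act. Moreover, as noted in [18], the standard chase lacks the lineage that Skolem terms provide. We show that, in a chase that proceeds in rounds, the choices that matter are confined to independent *gadgets* of bounded size. This lets us attach a least *support* to each relevant null. Supports of small dimension cannot tell a vector space from a hyperplane, but linear equations can.

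Our contributions are the following:

- In Section 3, we give a saturating tgd set with a polynomial chase whose query is not definable even in infinitary counting logic with finitely many variables.
- In Section 4, we reduce every round-based chase to a sequence of instances that inherits all symmetries and grows by bounded gadgets.
- In Section 5, we define supports for this sequence and derive a general lower-bound criterion.
- In Section 6, we show that a finite-template constraint problem has a polynomial chase exactly if Datalog expresses it.

Full proofs are given in the appendix.

## 2 Preliminaries

**Rules.** A *tgd* is a formula $B[\vec x,\vec y]\to\exists\vec v.\,H[\vec y,\vec v]$, where $B$ and $H$ are conjunctions of atoms and all variables of $\vec y$ occur in $B$. It is a *Datalog rule* if $\vec v$ is empty. An *instance* is a set of atoms over constants and nulls, and a *database* is a finite instance without nulls. For a set $\Pi$ of Datalog rules, $\mathrm{cl}_\Pi(I)$ is the closure of $I$ under $\Pi$.

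We fix a finite tgd set $\Sigma$ and a Boolean conjunctive query $Q$. Their constants, the *rule constants*, count as terms of every instance and do not occur in input databases. A *homomorphism* preserves atoms and fixes the rule constants. It may move other constants.

**The chase.** A *match* of a tgd in $I$ is a substitution that maps its body into $I$. It is *satisfied* if it extends to a substitution that maps the head into $I$. A *(standard) chase sequence* starts from a database and repeatedly adds the head of an unsatisfied match, using fresh nulls. Every match must eventually be satisfied. The sequence is *Datalog-first* if other tgds are applied only when all Datalog rules are satisfied. We have $\Sigma,D\models Q$ exactly if $Q$ holds in the result.

**Definition 1.** A chase sequence is *round-based* if it can be cut into consecutive finite rounds as follows. For each round, leading from $I$ to $I'$, there are a set $\Sigma'\subseteq\Sigma$ and a set $\Pi\subseteq\Sigma$ of Datalog rules such that

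1. every step applies a rule of $\Pi$, or a tgd of $\Sigma'$ to a match that exists in $I$, and
2. $I'$ satisfies $\Pi$ and all matches of $\Sigma'$ that exist in $I$.

The sets $\Sigma'$ and $\Pi$ may be chosen adaptively, and the order within a round is arbitrary. Breadth-first and rule-by-rule evaluation are both covered.

A round-based Datalog-first sequence always exists. The first round computes the Datalog closure. Each later round goes through the matches present at its start, applies those that are still unsatisfied, and restores the closure after each application.

**Queries.** The pair $\Sigma,Q$ *expresses* the class of databases $D$ over a given *input schema* with $\Sigma,D\models Q$. We say that $\Sigma$ has a *polynomial chase* if one polynomial in $|D|$ bounds the length of all Datalog-first chase sequences, for all databases $D$ over the input schema.

We write $C^\omega_{\infty\omega}$ for infinitary logic with counting and finitely many variables. It contains Datalog, least fixed-point logic, and fixed-point logic with counting [24].

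## 3 A Polynomial Chase Beyond Counting Logic

In this section, nulls represent sequences of unbounded length, yet only polynomially many are created. The rules evaluate a join whose schema is part of the data. They follow the algorithm of Grohe and Marx [17] for joins with a small fractional edge cover.

In an intended input, $\mathit{zero}$ and $\mathit{succ}$ describe numbers. The facts $\mathit{ntab}(m)$ and $\mathit{natt}(\ell)$ declare tables $0,\dots,m-1$ and attributes $0,\dots,\ell-1$. A fact $\mathit{row}(j,t)$ says that $t$ is a row of table $j$, and $\mathit{val}(j,t,a,v)$ gives its value for attribute $a$. A fact $\mathit{skip}(j,a)$ says that table $j$ does not mention $a$.

The tgd set $\Sigma_{\bowtie}$ must also cope with unintended inputs. It has three parts.

*Normalisation.* Datalog rules derive $x\approx y$ whenever $x$ and $y$ are both in $\mathit{zero}$, both in $\mathit{ntab}$, successors of the same element, or values for the same $j,t,a$. Further rules make $\approx$ symmetric and transitive. They also close all predicates under replacing a constant by an equivalent one, except in the positions that hold $\varepsilon$, $u$, or $w$ below.

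*Stopping.* Datalog rules derive $\mathit{stop}$ if $\mathit{succ}$ has a cycle, if $m=0$, or if more than half of the tables $0,\dots,m-1$ skip some attribute. These are positive conditions. The last is checked by running a counter along $\mathit{succ}$.

*Search.* With a rule constant $\varepsilon$, the remaining tgds are:

$$
\begin{aligned}
\mathit{zero}(a)&\to\mathit{node}(\varepsilon,a) &&(1)\\
\mathit{row}(j,t)&\to\mathit{live}(\varepsilon,j,t) &&(2)\\
\mathit{node}(u,a)\wedge\mathit{live}(u,j,t)\wedge\mathit{val}(j,t,a,v)&\to\mathit{fit}(u,v,j,t) &&(3)\\
\mathit{node}(u,a)\wedge\mathit{live}(u,j,t)\wedge\mathit{skip}(j,a)\wedge\mathit{val}(j',t',a,v)&\to\mathit{fit}(u,v,j,t) &&(4)\\
\mathit{node}(u,a)\wedge\mathit{val}(j',t',a,v)\wedge\mathit{zero}(j)&\to\mathit{all}(u,v,j) &&(5)\\
\mathit{all}(u,v,j)\wedge\mathit{fit}(u,v,j,t)\wedge\mathit{succ}(j,j')&\to\mathit{all}(u,v,j') &&(6)\\
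\mathit{node}(u,a)\wedge\mathit{all}(u,v,m)\wedge\mathit{ntab}(m)&\to\exists w.\,\mathit{child}(u,a,v,w) &&(7)\\
\mathit{node}(u,a)\wedge\mathit{child}(u,a,v,w)\wedge\mathit{succ}(a,a')&\to\mathit{node}(w,a') &&(8)\\
\mathit{node}(u,a)\wedge\mathit{child}(u,a,v,w)\wedge\mathit{fit}(u,v,j,t)&\to\mathit{live}(w,j,t) &&(9)\\
\mathit{node}(u,a)\wedge\mathit{natt}(a)&\to\mathit{goal} &&(10)\\
\mathit{stop}\wedge\mathit{node}(u,a)\wedge\mathit{all}(u,v,m)&\to\mathit{child}(u,a,v,u) &&(11)\\
\mathit{child}(u,a,v,w)&\to\mathit{child}(w,a,v,w) &&(12)\\
\mathit{child}(u,a',v',w)\wedge\mathit{child}(u,a,v,u)&\to\mathit{child}(w,a,v,w) &&(13)
\end{aligned}
$$

A node is an assignment to the first few attributes, and its live rows are those consistent with it. Tgd (7) extends the assignment only if every table keeps a live row. Rules (12) and (13) serve only to meet the termination criterion of [18].

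**Lemma 2.** *$\Sigma_{\bowtie}$ is saturating. On every database over the input schema with $N$ constants, every Datalog-first chase sequence creates at most $N^3$ nulls.*

The bound comes from an entropy inequality. It does not require a node to be determined by a bounded number of rows, and in general no bounded number of tables covers all attributes. Pebble games therefore cannot follow the computation. To show this, we place a Cai–Fürer–Immerman construction [9] on a variant of a hypergraph from [17].

**Lemma 3.** *For every $k$, there are databases $D_0,D_1$ that agree on all sentences of $C^\omega_{\infty\omega}$ with $k$ variables, such that $\Sigma_{\bowtie},D_0\models\mathit{goal}$ and $\Sigma_{\bowtie},D_1\not\models\mathit{goal}$.*

Each chase step adds an atom, so polynomially many terms imply polynomially many steps. The two lemmas thus give our first main result.

**Theorem 4.** *There is a saturating tgd set with a polynomial chase that expresses a query not definable in $C^\omega_{\infty\omega}$, and hence not in fixed-point logic with counting.*

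## 4 The Chase up to Symmetry

By Theorem 4, inexpressibility in counting logic does not by itself imply a long chase. We use symmetry instead, but must first deal with the following effect. It is a version of *copy elimination* in object-creating query languages [1].

**Example 5.** Apply the tgd
$$e(x,y)\to\exists v_0,v_1,v_2,v_3.\ \bigwedge_{i\in\mathbb Z_4} n(v_i,v_{i+1})\wedge p(v_0,x)\wedge p(v_1,y)\wedge p(v_2,x)\wedge p(v_3,y)$$
to $\{e(a,b),e(b,a)\}$. One application satisfies both matches, so the chase creates a single 4-cycle. Swapping $a$ and $b$ extends to two automorphisms of the result, both of order four. Every symmetry of the database extends, but the symmetry group itself no longer acts.

We replace each round by a version that depends only on its rules. It keeps all earlier terms, which distinguishes it from taking the core in the usual sense [14].

**Definition 6.** Let $J$ be a finite instance with set of terms $T$, and let $\Sigma'$ and $\Pi$ be as in Definition 1. For every match $\tau$ of a tgd of $\Sigma'$ in $J$, add its head to $J$, using a separate *block* of fresh nulls. Let $Y$ be the $\Pi$-closure of the result. A *reduced round* leads from $J$ to a minimal retract $C$ of $Y$ that contains $T$.

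Thus there is a homomorphism $\mathrm{ret}:Y\to C$ that is the identity on $C$, and every endomorphism of $C$ that fixes $T$ pointwise is an automorphism. As a retract of $Y$, the instance $C$ satisfies $\Pi$.

**Lemma 7.** *Let $D=I_0,I_1,\dots$ be the instances between the rounds of a round-based chase sequence. Let $D=J_0,J_1,\dots$ be obtained by the corresponding reduced rounds. Then each $J_t$ is isomorphic to a retract of $I_t$.*

In particular, $J_t$ has at most as many terms as $I_t$ and satisfies the same Boolean conjunctive queries. The next definition identifies the independent parts of a reduced round without referring to the matches that happened to produce them.

**Definition 8.** In Definition 6, a set $P$ of terms of $C$ outside $T$ is *detachable* if the following holds for every instance $M\models\Pi$. Whenever homomorphisms $f,f':C\to M$ agree on $T$, the map that equals $f$ on $P$ and $f'$ elsewhere is a homomorphism. A *gadget* is a minimal nonempty detachable set.

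In Example 5, the 4-cycle is the only gadget.

**Lemma 9.** *In a reduced round, the following hold.*

1. *The gadgets partition the terms of $C$ outside $T$, and each lies within one block.*
2. *Given $M\models\Pi$ and homomorphisms $f_P:C\to M$ that agree on $T$, one for each gadget $P$, their restrictions to the respective gadgets combine into a homomorphism.*
3. *Every endomorphism of $C$ that permutes $T$ is an automorphism and permutes the gadgets.*
4. *Every automorphism of $J$ extends to an automorphism of $C$.*
5. *An automorphism of $C$ that fixes $T$ pointwise is a product of automorphisms, each of which agrees with it on one gadget and fixes all other terms.*

## 5 Supports as Lineage

Let $V$ be an $n$-dimensional vector space over a field with $q$ elements, and let $\Gamma=\mathrm{GL}(V)$. For a subspace $A$, let $\Gamma_A$ be its pointwise stabiliser. We call $A$ *small* if $\dim A\le n/4$.

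Supports are a standard tool for choiceless computation [7], and Rossman [23] has used them for vector spaces. Because of Example 5, we must allow the acting group to grow during the chase. The following definition records what survives this growth.

**Definition 10.** A *frame* for a finite instance $J$ consists of

- a finite group $G$ acting on $J$ by automorphisms,
- a homomorphism $\pi:G\to\Gamma$, and
- a subspace $\mathrm{sp}(t)$ for each term $t$, its *support*, with $\mathrm{sp}(gt)=\pi(g)\,\mathrm{sp}(t)$ for all $g\in G$.

Rule constants have support $0$. Let $G_A$ consist of those $g\in\pi^{-1}(\Gamma_A)$ that fix every term whose support lies in $A$. For all small $A$ and $B$, we require

- **(F1)** $\pi(G_A)=\Gamma_A$, and
- **(F2)** $G_A$ and $G_B$ generate $G_{A\cap B}$.

The *width* of the frame is the largest dimension of a support. For a subspace $S$, the instance $J|_S$ consists of the atoms of $J$ all of whose terms have their support in $S$.

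**Lemma 11.** *Suppose that $\Gamma$ acts on a database by automorphisms, that $\mathrm{sp}(\gamma t)=\gamma\,\mathrm{sp}(t)$ for all $\gamma\in\Gamma$, and that $\Gamma_{\mathrm{sp}(t)}$ fixes $t$ for each term $t$. Then this is a frame with $G=\Gamma$.*

Datalog inferences can be moved into a hyperplane one at a time. We state this for instances that are assembled from pieces.

**Lemma 12.** *Let an instance $Y_0$ with a frame of width at most $s$ be the union of a family of pieces that is permuted by $G$. Suppose that each piece has a support of dimension at most $s$, which contains the supports of its terms and is transformed by $G$ as in Definition 10. Let $\Pi$ consist of Datalog rules with at most $r\ge1$ variables each, where $4rs\le n$, and let $S$ be a hyperplane. Then $\mathrm{cl}_\Pi(Y_0)|_S$ is contained in the $\Pi$-closure of the union of the pieces supported in $S$.*

From now on, let $r\ge1$ bound the arities and the number of variables in $Q$ and in each tgd of $\Sigma$. Put $k=\lfloor n/(4r^2)\rfloor$.

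The next lemma is the central step. Condition (F2) gives each gadget a least support, which may be much smaller than the span of everything used to derive it. A large least support would force many gadgets to exist.

**Lemma 13.** *Let $J$ have a frame of width at most $k$, and let a reduced round lead from $J$ to an instance $C$ with fewer than $q^{k(n-k)}$ terms. Then $C$ has a frame of width at most $k$ with the following property. For every hyperplane $S$ and every model $M$ of $\Sigma$, if $J|_S$ maps homomorphically to $M$, then so does $C|_S$.*

No dimension is lost in this step, so it can be repeated for any number of rounds.

**Theorem 14.** *Let a database $D$ have a frame of width at most $k$, and let $S$ be a hyperplane. If $\Sigma,D\models Q$ and $\Sigma,D|_S\not\models Q$, then every round-based chase sequence for $\Sigma$ and $D$ has at least $q^{k(n-k)}$ terms.*

## 6 The Chase for Constraint Problems

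To apply Theorem 14, we need equations that are solvable on a hyperplane but not on the whole space, although each of them has a support of constant dimension. We obtain them from the line test for low-degree polynomials [16] and the summation argument behind the Chevalley–Warning theorem.

Fix a prime $p$ and let $n\ge2$. Let $q$ be the least power of $p$ with $q\ge2n$, and put
$$K=\mathbb F_q,\qquad L=\mathbb F_{q^2},\qquad V=K^n,\qquad d=(q-1)(n-1).$$
Fix $\omega\in L\setminus K$. A point $a\in L^n$ has the form $a'+\omega a''$ with $a',a''\in V$. Its support is the $K$-span of $a'$ and $a''$.

**Definition 15.** The system $E_n$ imposes two conditions on an unknown function $f:L^n\to L$:

1. for all $a,b\in L^n$, the function $t\mapsto f(a+tb)$ is given by a polynomial of degree at most $d$;
2. $f(0)=1$, and $f(v)=0$ for all $v\in V\setminus\{0\}$.

We write both as linear equations over $\mathbb F_p$ with three variables each. Each value $f(a)$ is represented by its coordinates in a fixed basis of $L$ over $\mathbb F_p$. Condition 1 defines an $\mathbb F_p$-linear subspace, so it can be expressed with $q^{O(1)}$ equations and auxiliary variables for partial sums. We use a copy of one such fixed system for each pair $(a,b)$.

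The equations and auxiliary variables of this copy have support $\mathrm{sp}(a)+\mathrm{sp}(b)$. The variables for $f(a)$, and the equations of condition 2 at $a$, have support $\mathrm{sp}(a)$. The group $\Gamma$ permutes variables and equations through its action on $L^n$. All supports have dimension at most four, and the system has size $q^{O(n)}$.

**Lemma 16.** *$E_n$ has no solution. The equations of $E_n$ that are supported in the hyperplane $S=\{v\in V\mid v_n=0\}$ have a common solution.*

For a finite relational structure $\mathfrak B$, the *template*, let $\mathrm{coCSP}(\mathfrak B)$ be the class of databases over its schema that have no homomorphism to $\mathfrak B$. We use the following published result.

**Bounded width theorem** (Barto and Kozik [3]; see [4, 5] for this formulation). *If $\mathrm{coCSP}(\mathfrak B)$ is not expressible in Datalog, then there is a prime $p$ such that a pp-power of $\mathfrak B$ is homomorphically equivalent to the structure on $\mathbb F_p$ whose relations are all linear equations in three variables.*

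In concrete terms, each variable can be replaced by a fixed number of variables, and each equation by a fixed conjunctive query with equality. The original system is solvable exactly if the resulting conjunction is satisfiable in $\mathfrak B$.

Our lower bound even allows the tgds to see negative information. The *completion* $D^+$ adds to $D$ the inequality relation on its constants and the complement of each input relation over these constants, using new predicates.

**Theorem 17.** *Let $\mathfrak B$ be finite, and suppose that $\mathrm{coCSP}(\mathfrak B)$ is not expressible in Datalog. Suppose that $\Sigma,D^+\models Q$ holds exactly if $D\in\mathrm{coCSP}(\mathfrak B)$. Then there is $\epsilon>0$ with the following property. For every sufficiently large $N$, there is a database $D$ with $|D^+|\le N$ such that every round-based chase sequence for $\Sigma$ and $D^+$ has length at least*
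$$N^{\epsilon\log N/\log\log N}.$$

A tgd set that expresses $\mathrm{coCSP}(\mathfrak B)$ in the ordinary sense ignores the new predicates, so the bound applies to it as well. This gives our second main result.

**Theorem 18.** *For every finite template $\mathfrak B$, the following are equivalent:*

1. *$\mathrm{coCSP}(\mathfrak B)$ is expressible in Datalog;*
2. *it is expressed by a tgd set with a polynomial chase;*
3. *it is expressed by a tgd set for which every input database has some round-based chase sequence of polynomial length.*

**Example 19.** Unsolvability of three-variable linear equations over $\mathbb F_2$ is homomorphism-closed, decidable in polynomial time, and not expressible in Datalog [2, 15]. Some terminating tgd set expresses it [8], but none with a polynomial chase does.

Likewise, an $\mathcal{ALC}$ ontology with a Boolean atomic query defines a class $\mathrm{coCSP}(\mathfrak B)$ [6]. It can therefore be rewritten into tgds with a polynomial chase only if it can already be rewritten into Datalog.

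## 7 Conclusions and Outlook

A standard chase of polynomial length can express queries beyond fixed-point logic with counting. For finite-template constraint problems, however, it is exactly as expressive as Datalog. Leaving polynomial time, as the fragments of Hanisch and Krötzsch do, is thus unavoidable even for some tractable queries, for every choice of rules and auxiliary predicates, as long as the chase is measured in the worst case or run in rounds.

Several questions remain. First, Theorem 17 does not cover a carefully chosen order that ignores rounds, and it does not bound the size of the smallest universal model. Second, our bound is quasi-polynomial, and we do not know whether linear equations need an exponential chase. Third, we do not know whether every query with a polynomial chase is definable in choiceless polynomial time. Lemma 9 suggests that copy elimination is the main obstacle to such a simulation.

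## A Proofs for Section 3

**Proof of Lemma 2.** The only existential variable is $w$ in (7). Nulls reach only the positions that hold $\varepsilon$, $u$, or $w$. The labelled dependency graph of [18] is therefore a single loop, labelled by $u$. For this loop, rules (12) and (13) are the base and step propagation required in [18, Section 4]. Hence $\Sigma_{\bowtie}$ is saturating.

Now consider a Datalog-first sequence. The relations $\approx$ and $\mathit{stop}$ depend only on the input, so they are complete before the first null is created. If $\mathit{stop}$ holds, then (11) satisfies all matches of (7), and no null is created.

Suppose that $\mathit{stop}$ does not hold. Whenever (7) is applied, all relations are closed under $\approx$, so we may identify equivalent constants. The elements reachable from $\mathit{zero}$ then form a path $0,1,2,\dots$ with at most $N$ elements. The relation $\mathit{val}$ is functional in its last argument, and $\mathit{ntab}$ has at most one element. Tgd (7) can apply only if this element is a number $m\ge1$ on the path.

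By induction on the sequence, the nulls form a tree below $\varepsilon$ with the following properties:

- A term $w$ at depth $i$ satisfies $\mathit{node}(w,a)$ only for $a=i$.
- Apart from the atoms that created nulls, $\mathit{child}$ contains only loops $\mathit{child}(w,a,v,w)$ with $a$ smaller than the depth of $w$.
- A term has at most one child for each value $v$.

The loops never join with a $\mathit{node}$ atom, so they play no role in (7)–(9). The tree has depth at most $N$.

The nulls at depth $i$ thus correspond to a set $W$ of distinct tuples $(v_0,\dots,v_{i-1})$. For a table $j<m$, let $X_j$ be the set of attributes $a<i$ that $j$ does not skip. By (3)–(7) and (9), each tuple of $W$ agrees on $X_j$ with some row of table $j$. Since $\mathit{val}$ is functional, the projection $W[X_j]$ has at most $N$ elements.

Shearer's inequality [11] states that $|W|^c\le\prod_{j<m}|W[X_j]|$ if each coordinate lies in at least $c$ of the sets $X_j$. As $\mathit{stop}$ does not hold, we may take $c=\lceil m/2\rceil$. Hence $|W|\le N^2$, and there are at most $N^3$ nulls in total. ∎

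**Proof of Lemma 3.** Let $h=k+2$, and use $2h$ tables. There is one attribute $(X,\{j,j'\})$ for each set $X$ of $h$ tables and each two distinct $j,j'\in X$. It is mentioned exactly by the tables in $X$, and we view it as an edge between $j$ and $j'$. Attributes are numbered arbitrarily. Each attribute $a$ has its own two values $(a,0)$ and $(a,1)$.

For $c\in\{0,1\}$, give table $0$ the charge $c$ and all other tables the charge $0$. In $D_c$, the rows of table $j$ are all assignments of bits to the attributes it mentions whose sum over the edges incident with $j$ equals its charge modulo two. Different tables use different constants for their rows.

In both databases, $\approx$ is trivial and $\mathit{stop}$ is not derived. Hence $\mathit{goal}$ is entailed exactly if some assignment agrees with a row of every table. In $D_0$, the zero assignment does. In $D_1$, none does, because summing all parity conditions counts each edge twice.

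It remains to give Duplicator a winning strategy in the bijective $k$-pebble game, which implies the required equivalence [19]. In each move, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection, and Spoiler places the pair on an element and its image. The pebbles must always define a partial isomorphism.

A pebble on a row *pins* its table. A pebble on a value pins one fixed table that mentions its attribute. Duplicator maintains a bit vector $\varphi$, indexed by attributes, and an unpinned table $z$. The sum of $\varphi$ over the edges incident with $j$ equals the charge of $j$ in $D_1$ exactly if $j\ne z$. Pebbled numbers are mapped to themselves, and pebbled rows and values are mapped by adding $\varphi$. This is a partial isomorphism. Initially, $\varphi=0$ and $z=0$.

After Spoiler lifts a pair, at most $k-1$ tables are pinned. Choose a set $X$ of $h$ unpinned tables that contains $z$, and choose $z'\in X\setminus\{z\}$. Obtain $\varphi'$ by flipping $\varphi$ at $(X,\{z,z'\})$. Then $\varphi',z'$ also satisfy the invariant, and they agree with the remaining pebbles.

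Duplicator's bijection fixes numbers, adds $\varphi'$ to the elements that would pin $z$, and adds $\varphi$ to all other elements. It is bijective on the rows of each table and on the values of each attribute. She continues with $\varphi',z'$ if the new pebble pins $z$, and with $\varphi,z$ otherwise. ∎

## B Proofs for Section 4

**Proof of Lemma 7.** We construct homomorphisms $e_t:J_t\to I_t$ and $s_t:I_t\to J_t$ with $s_te_t=\mathrm{id}$. For $t=0$, both are the identity.

Let $Y$ be as in Definition 6 for the round from $J_t$ to $J_{t+1}$. The map $e_t$ sends each match of $\Sigma'$ in $J_t$ to a match in $I_t$. This match is satisfied in $I_{t+1}$, and $I_{t+1}\models\Pi$. Hence $e_t$ extends to a homomorphism $Y\to I_{t+1}$. Let $e_{t+1}$ be its restriction to $J_{t+1}$.

Conversely, extend $s_t$ along the steps of the round. Nulls created for a match $\tau$ in $I_t$ are sent to the block of $s_t\circ\tau$. Steps with rules of $\Pi$ preserve the homomorphism property, since $Y\models\Pi$. Composing with $\mathrm{ret}$ gives a homomorphism $s:I_{t+1}\to J_{t+1}$.

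The endomorphism $se_{t+1}$ fixes the terms of $J_t$, so it is an automorphism. Put $s_{t+1}=(se_{t+1})^{-1}s$. ∎

**Proof of Lemma 9.** *Items 1 and 2.* Detachable sets are closed under complement within the new terms, by exchanging $f$ and $f'$. They are closed under intersection, by applying the definition twice.

The part of a block that lies in $C$ is detachable. Indeed, given $f$ and $f'$, use $f\circ\mathrm{ret}$ on this block and $f'\circ\mathrm{ret}$ on all other terms of $Y$. These maps agree on $T$, and each added head uses only $T$ and its own block. The combined map therefore preserves $J$ and all added heads. As $M\models\Pi$, it is a homomorphism on $Y$, and we restrict it to $C$.

The gadgets are thus the atoms of a finite Boolean algebra that contains all these parts of blocks. This gives item 1. Item 2 follows by changing the map on one gadget at a time.

*Item 3.* Some power of the endomorphism fixes $T$ pointwise and is therefore an automorphism. So the endomorphism is an automorphism too. Definition 8 refers only to $C$, $T$, and $\Pi$, so it is invariant under this automorphism.

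*Item 4.* An automorphism $g$ of $J$ permutes the matches. It hence extends to an automorphism $\hat g$ of $Y$ that permutes the blocks accordingly. By item 3, the restriction of $\mathrm{ret}\circ\hat g$ to $C$ is the required automorphism.

*Item 5.* Let $\alpha$ be the given automorphism. For each gadget $P$, let $\alpha_P$ equal $\alpha$ on $P$ and the identity elsewhere. This is an automorphism by items 2 and 3, so it maps $P$ onto itself. The product of all $\alpha_P$ is $\alpha$. ∎

## C Proofs for Section 5

We use one elementary fact repeatedly.

> **(M)** If $A\subseteq B$ are small and $A$ lies in a hyperplane $S$, then some $\gamma\in\Gamma_A$ maps $B$ into $S$. In a frame, (F1) lifts $\gamma$ to an element of $G_A$.

**Proof of Lemma 11.** Here $G_A=\Gamma_A$, so (F1) holds. For (F2), let $H$ be generated by $\Gamma_A$ and $\Gamma_B$, put $U=A\cap B$, and let $\gamma\in\Gamma_U$. We show that $\gamma\in H$.

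Let $\vec a$ be a basis of $A$ modulo $U$. Since $A$ and $B$ are small, there is a tuple $\vec z$ of the same length that is independent modulo $A+B+\gamma A$. Both $\vec a$ and $\vec z$ are independent modulo $B$, so some $\beta\in\Gamma_B$ maps $\vec a$ to $\vec z$. Then $\Gamma_{\beta A}=\beta\Gamma_A\beta^{-1}\subseteq H$.

Both $\vec a$ and $\gamma\vec a$ are independent modulo $\beta A=U+\langle\vec z\rangle$. Hence some $\delta\in\Gamma_{\beta A}$ maps $\gamma\vec a$ to $\vec a$. Now $\delta\gamma$ fixes $U$ and $\vec a$, so it lies in $\Gamma_A$. It follows that $\gamma\in H$. ∎

**Proof of Lemma 12.** Each stage of the iteration that computes $\mathrm{cl}_\Pi(Y_0)$ is invariant under $G$. We use induction on the stage of an atom $\alpha\in\mathrm{cl}_\Pi(Y_0)|_S$. Let $A\subseteq S$ be the sum of the supports of its terms. Then $G_A$ fixes $\alpha$.

If $\alpha$ lies in a piece with support $B$, then (M) moves this piece into $S$ while fixing $\alpha$.

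Otherwise, $\alpha$ is derived by a match whose body lies in the previous stage. The supports of the terms of this match span a subspace $B\supseteq A$ of dimension at most $rs$, which is small. By (M), we obtain another match that derives $\alpha$, with its body in the previous stage and supported in $S$. The induction hypothesis applies to this body. ∎

**Proof of Lemma 13.** Let $G,\pi,\mathrm{sp}$ be the frame of $J$, and use the notation of Definition 6.

*A frame for $Y$.* The support of a match $\tau$ is the sum of the supports of its terms, and has dimension at most $rk$. Give each null of its block the same support. The group $G$ acts on $Y$ by $g\mapsto\hat g$. An element of $G_A$ fixes every match supported in $A$, so the groups $G_A$ are unchanged. This is a frame for $Y$ of width at most $rk$.

*The group for $C$.* Let $G'$ consist of the pairs $(g,\alpha)$, where $g\in G$ and $\alpha$ is an automorphism of $C$ that agrees with $g$ on $T$. It acts on $C$ through $\alpha$ and maps to $\Gamma$ through $\pi(g)$. By Lemma 9(4), it projects onto $G$.

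*Supports for $C$.* Terms of $T$ keep their supports. For a gadget $P$, consider the subgroup
$$F_P=\{g\in G\mid \text{some }(g,\alpha)\in G'\text{ fixes }P\text{ pointwise}\}.$$
Suppose that $P$ lies in the block of $\tau$, and let $B$ be the support of $\tau$. Then $G_B\subseteq F_P$, because $\mathrm{ret}\circ\hat g$ fixes $P$ pointwise for each $g\in G_B$.

By (F2), the small subspaces $A$ with $G_A\subseteq F_P$ are closed under intersection. Let $\mathrm{sp}(P)$ be the least of them, so that $\mathrm{sp}(P)\subseteq B$. We use $\mathrm{sp}(P)$ as the support in $C$ of all terms of $P$.

For $(g,\alpha)\in G'$, the set $\alpha P$ is a gadget by Lemma 9(3). We have $F_{\alpha P}=gF_Pg^{-1}$ and $G_{\pi(g)A}=gG_Ag^{-1}$. Hence $\mathrm{sp}(\alpha P)=\pi(g)\,\mathrm{sp}(P)$.

*Width.* The group $G'$ maps onto $\Gamma$. If some support has dimension $j$, then every subspace of dimension $j$ is therefore the support of a term. There are at least $q^{j(n-j)}$ such subspaces. Since $j\le n/4$, the bound on the number of terms gives $j\le k$.

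*Condition (F1).* Let $A$ be small and $g\in G_A$. For each gadget $P$ supported in $A$, we have $g\in F_P$, so some extension of $g$ fixes $P$ pointwise. For the other gadgets, take any extension of $g$. By Lemma 9(2) and (3), these combine into an element of $G'_A$. Thus $G'_A$ projects onto $G_A$, which gives (F1).

*Condition (F2).* Let $A$ and $B$ be small. The group generated by $G'_A$ and $G'_B$ lies in $G'_{A\cap B}$. By the previous paragraph and (F2) for $J$, it projects onto $G_{A\cap B}$. It remains to generate the elements of $G'_{A\cap B}$ of the form $(1,\alpha)$.

By Lemma 9(5), such an $\alpha$ is a product of automorphisms $\alpha_P$, where $P$ ranges over gadgets not supported in $A\cap B$. Each such $P$ is not supported in $A$ or not supported in $B$. Accordingly, $(1,\alpha_P)$ lies in $G'_A$ or in $G'_B$.

*From $J|_S$ to $Y|_S$.* Apply Lemma 12 with $s=rk$. The pieces are the single atoms of $J$, each with the span of its terms' supports, and the added heads, each with the support of its match. It follows that $Y|_S$ lies in the $\Pi$-closure of $J|_S$ together with the heads of matches in $J|_S$. Since $M\models\Sigma$, a homomorphism $J|_S\to M$ extends to this closure. So $Y|_S$ maps to $M$.

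*From $Y|_S$ to $C|_S$.* Let $P$ be a gadget with support $A\subseteq S$. It lies in the block of a match $\tau$ with a small support $B\supseteq A$. By (M), some $g\in G_A$ moves $B$ into $S$. Since $g\in F_P$, some $(g,\alpha)\in G'$ fixes $P$ pointwise. The homomorphism
$$f_P=\hat g\circ\alpha^{-1}:C\to Y$$
is the identity on $T$ and maps $P$ into the block of $g\tau$, which is supported in $S$.

For all other gadgets, let $f_P$ be the inclusion of $C$ in $Y$. Lemma 9(2) combines these maps into a homomorphism $C\to Y$ that sends $C|_S$ into $Y|_S$. Hence $C|_S$ maps to $M$. ∎

**Proof of Theorem 14.** Suppose that a round-based sequence has fewer terms. Then it is finite. Let $J_0,\dots,J_m$ be the corresponding instances of Lemma 7. They all have fewer than $q^{k(n-k)}$ terms, and $J_m\models Q$.

Let $M$ be a model of $\Sigma$ and $D|_S$ in which $Q$ fails. By Lemma 13 and induction, $J_m$ has a frame of width at most $k$, and $J_m|_S$ maps to $M$. The supports in a match of $Q$ span a small subspace, so (M) with $A=0$ moves this match into $J_m|_S$. Hence $M\models Q$, a contradiction. ∎

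## D Proofs for Section 6

**Proof of Lemma 16.** The equations supported in $S$ involve only points whose last coordinate is zero. They are solved by
$$f(x)=\prod_{i=1}^{n-1}\bigl(1-x_i^{q-1}\bigr),$$
together with suitable values for the auxiliary variables. Indeed, this polynomial has degree $d$, equals $1$ at $0$, and vanishes on $S\setminus\{0\}$.

For unsolvability, note that $2d<q^2=|L|$. We show by induction on $m$ that a function $f:L^m\to L$ of degree at most $d$ on every line is a polynomial of total degree at most $d$. The case $m=1$ is immediate.

For $m>1$, interpolate along the last coordinate at $d+1$ fixed values, and apply the induction hypothesis at each of them. This represents $f$ by a polynomial of some total degree $\delta\le2d$, which we may assume to be nonzero. As $\delta<|L|$, its homogeneous part of degree $\delta$ is nonzero at some point $b$. Then $f(tb)$ is a polynomial in $t$ of degree exactly $\delta$. It agrees on $L$ with a polynomial of degree at most $d$, so $\delta\le d$.

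A solution of $E_n$ would therefore have total degree less than $n(q-1)$. Each of its monomials then has some exponent $i<q-1$. Since $\sum_{x\in K}x^i=0$ for $0\le i<q-1$, we obtain $\sum_{v\in V}f(v)=0$. By condition 2, this sum is $1$. ∎

**Proof of Theorem 17.** Take the prime $p$ and the translation given by the bounded width theorem, and apply this translation to $E_n$.

*The database.* Replace each variable by a tuple of constants. Replace each equation by a *piece* consisting of the atoms of its conjunctive query, with fresh constants for the quantified variables. Write equalities with a new predicate $\approx$, and call the union of all pieces $Y_0$.

Constants and pieces inherit their supports, and the action of $\Gamma$, from the variables and equations of $E_n$. By Lemma 11, $Y_0$ has a frame of width at most four.

Let $\Pi$ consist of the Datalog rules that make $\approx$ symmetric and transitive and that replace constants by equivalent ones in all atoms. Obtain $D$ from $\mathrm{cl}_\Pi(Y_0)$ by deleting the $\approx$-atoms. Then $D$ and $D^+$ also have frames of width at most four, and $|D^+|\le q^{cn}$ for a constant $c$ that depends only on the template and the translation.

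*$D$ has no homomorphism to $\mathfrak B$.* Suppose that it had one. Choose a representative in each $\approx$-class, and send every constant to the image of its representative. Classes that do not occur in $D$ receive arbitrary values. This map respects $\approx$. It also preserves all other atoms of $Y_0$, because $D$ is closed under replacement. So the translated system is satisfiable in $\mathfrak B$, and $E_n$ is solvable. This contradicts Lemma 16.

*$D|_S$ has a homomorphism to $\mathfrak B$ for large $n$.* By Lemma 16, the union of the pieces supported in $S$ maps to $\mathfrak B$, with $\approx$ read as equality. So does its $\Pi$-closure. By Lemma 12 with $s=4$, this closure contains $D|_S$.

*Completion commutes with restriction for large $n$.* Every constant of $D$ supported in $S$ occurs in $D|_S$: by (M), an atom containing it can be moved into $S$ while the constant stays fixed. Hence $(D^+)|_S=(D|_S)^+$.

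*The bound.* We have shown that $\Sigma,D^+\models Q$ and $\Sigma,(D^+)|_S\not\models Q$. For $n\ge16r^2$ we have $k\ge4$, so Theorem 14 applies. Every round-based sequence thus has at least $q^{k(n-k)}=q^{\Omega(n^2)}$ terms. The input has only $q^{O(n)}$ terms, and each step adds at most $r$. The length of the sequence is therefore $q^{\Omega(n^2)}$ as well.

Finally, $2n\le q\le2np$. Given $N$, choose the largest $n$ with $(2np)^{cn}\le N$. Then $|D^+|\le N$, and $n\log q=\Theta(\log N)$ with $n=\Theta(\log N/\log\log N)$. The length is thus $N^{\Omega(\log N/\log\log N)}$. ∎

**Proof of Theorem 18.** Item 1 implies item 2, because a Datalog program derives only polynomially many atoms. Item 2 implies item 3, because a round-based Datalog-first sequence always exists.

Suppose that item 3 holds and item 1 fails. Choose the predicates of the completion so that they do not occur in $\Sigma$ or $Q$. Then $D$ and $D^+$ give the same answer to $Q$ and admit the same chase steps. Theorem 17 yields databases on which all round-based sequences have superpolynomial length, contradicting item 3. ∎
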